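# Online Probing with Independent Features: A Classification of Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

In online probing, a learner pays for each feature it observes and competes with predictors that pay for theirs. For an arbitrary class of $N$ predictors on $d$ features, the known root-$T$ regret bound is of order $\sqrt{2^dT\ln N}$. We determine when the factor $2^d$ can be removed if the features are independent, while the labels remain adversarial and the class arbitrary. For the square loss and a bounded total price, the worst-case regret is $\Theta(\sqrt{T\ln N})$, just as if the unpurchased features were revealed for free. The same holds for the logarithmic loss, up to a factor $\ln T$. For binary labels we classify all losses. Apart from trivial ones, such a bound holds exactly when the Bayes risk $H$ has $H''<0$ with $-1/H''$ concave. Every other loss forces regret $T^{0.54}$ with only $O(\ln T)$ features. We also give a polynomial-time reduction from probing to ordinary regression for i.i.d. data, and matching bounds for costly labels.

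## 1 Introduction

This paper concerns the *online probing* problem of Zolghadr, Bartók, Greiner, György and Szepesvári (2013). In round $t$ the learner buys a set $S_t\subseteq[d]$ of features at price $c(S_t)=\sum_{i\in S_t}c_i$, where $c_i\ge0$. It sees these coordinates of $x_t$, predicts $\hat y_t$, and suffers the loss $\ell(\hat y_t,y_t)$. It may then buy the label $y_t$ at price $c_{d+1}\ge0$. A competing predictor $f$ pays for the set $\mathrm s(f)$ of features on which it depends. If the learner buys $M$ labels, its regret against a class $\mathcal F$ is

$$R_T=\sum_{t=1}^T\big\{\ell(\hat y_t,y_t)+c(S_t)\big\}+c_{d+1}M-\min_{f\in\mathcal F}\sum_{t=1}^T\big\{\ell(f(x_t),y_t)+c(\mathrm s(f))\big\}.$$

We write $N=|\mathcal F|\ge2$ and $C_1=c([d])$.

For free labels, Zolghadr et al. obtained regret of order $(C_1+\ell_{\max})\sqrt{2^dT\ln N}$. They removed the exponential factor only for linear predictors with the square loss. A diagnostic system with fifty tests and a nonlinear predictor therefore has no useful root-$T$ guarantee. The obstacle is that buying one panel of tests need not reveal how any incomparable panel would have done. It arises even for simple data: their lower-bound construction uses independent uniform bits and the zero-one loss.

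We show that for independent features this obstacle is a property of the loss. For the two most common losses it disappears, whatever the class.

Our setting is as follows.

- **Data.** The $x_t$ are i.i.d. from a product distribution $\mu$ on a finite set $\mathcal X_1\times\dots\times\mathcal X_d$. Labels lie in a finite set and are given by $y_t=g_t(x_1,\dots,x_t)$. The rules $g_t$ are arbitrary, possibly randomized, and chosen by an adversary before the game.
- **Loss.** Predictions lie in a compact metric space, and $\ell(\cdot,y)$ is continuous with values in $[0,\infty]$. Predictions whose loss is finite for every label are dense, and members of $\mathcal F$ use only these.

As in the original model, the learner need not predict with a member of $\mathcal F$. We assume $T\ge3$. We set $B=1$ if the loss is bounded and $B=\ln T$ otherwise. The symbol $\lesssim$ hides constants that depend only on the loss.

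Section 2 treats free labels. For mixable losses whose Bayes risk *tensorizes*, including the square and logarithmic losses, we obtain regret $\lesssim\sqrt{B(B+C_1)T\ln N}$ when $\mu$ is known (Theorem 2.1). The number of features enters only through their total price. Not knowing $\mu$ adds a term of order $\sqrt{dT}$ for bounded alphabets. Theorem 2.2 proves the converse for binary labels: no other loss admits regret $\mathrm{poly}(d,\ln N,\ln T)\sqrt T$. Theorem 2.3 makes both the regret and the running time polynomial, given i.i.d. data and a regression routine. Section 3 finds the optimal rate when labels have a price. All proofs are in the appendix.

### 1.1 Related Work

The general bound of Zolghadr et al. (2013) holds for adversarial features and comes from learning with side observations (Mannor and Shamir, 2011). Sharper feedback-graph bounds (Alon et al., 2017) only replace $2^d$ by $\binom d{\lfloor d/2\rfloor}$. For stochastic data, Atan and van der Schaar (2016) and Rahbar et al. (2023) prove root-$T$ bounds that grow with the number of possible partial observations. Merlis et al. (2025) study linear regression in which payment reduces feature noise. For arbitrary features, regression under a feature budget is computationally hard (Foster et al., 2016), though tractable under conditions such as restricted isometry (Kale et al., 2017). Han et al. (2021) classify link functions in combinatorial bandits, with different feedback and a different criterion. We know of no earlier root-$T$ bound for arbitrary classes that is subexponential in $d$, even with independent features.

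Several of our tools are established ones. The concavity condition for tensorization is due to Latała and Oleszkiewicz (2000); see Chafaï (2004) for equivalent forms. Chen and Waggoner (2016) showed that independent signals are *complements* when the Bregman divergence of the loss is jointly convex. Rounding by a common threshold goes back to Lovász (1983) and was used online by Hazan and Kale (2012). We follow the information-ratio method of Russo and Van Roy (2016), combined with minimax duality as in Bubeck et al. (2015) and Lattimore and Szepesvári (2019). The facts about mixability are standard (Haussler et al., 1998; van Erven et al., 2015), as is the Hellinger supermartingale argument (cf. Zhang, 2006). Our main new steps are a dimension-free information bound for nested purchases and a lower bound that works for every non-tensorizing binary loss.

## 2 Free-Label Probing

Throughout this section $c_{d+1}=0$. We first give the upper bound, then show that its hypotheses are needed, and finally turn to computation.

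### 2.1 The Case of Tensorizing Losses

For a random label $Y$ and a finite random variable $V$, let $r(V)=\min_a\mathbb E\,\ell(a(V),Y)$ be the Bayes risk. The risk with no observation is $r(\emptyset)$. We say that $\ell$ *tensorizes* if

$$r(\emptyset)-r(V)\le r(W)-r(V,W)\tag{1}$$

for every triple $(V,W,Y)$ in which $V$ and $W$ are independent. In words, knowing $W$ never makes $V$ less valuable.

The loss is *mixable* if there is $\lambda>0$ such that, for all predictions $a,a'$ and all $\theta\in[0,1]$, some prediction $a''$ satisfies

$$e^{-\lambda\ell(a'',y)}\ge(1-\theta)e^{-\lambda\ell(a,y)}+\theta e^{-\lambda\ell(a',y)}\qquad\text{for all }y.$$

The square loss on $[0,1]$, the multiclass Brier loss and the multiclass logarithmic loss are mixable, and they tensorize. For the first two, (1) follows from the orthogonality of centered functions of $V$ and of $W$. For the third it reads $I(Y;V)\le I(Y,W;V)=I(Y;V\mid W)$.

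**Theorem 2.1.** *Let $\ell$ be mixable and tensorizing, and let $\mu$ be known. For every class $\mathcal F$ there is a learner that, against all label rules, achieves*

$$\mathbb E[R_T]\lesssim\min\Big\{\sqrt{B(B+C_1)\,T\ln N},\ \ \sqrt{B(B+C_1)\,dT}+Bd\,\ln T\,\ln(NT)\Big\}.$$

*If $\mu$ is unknown, the bound holds after adding $B\sqrt{(1+C_1)KT}$, where $K=\sum_i|\mathcal X_i|$.*

In the second bound, the size of the class does not affect the leading term. Thus the $\sqrt{dT}$ rate that Zolghadr et al. obtained for linear predictors extends to every finite class. Infinite classes can be handled by covering, as in their paper.

The proof analyzes Algorithm 1 under an arbitrary prior on the data and then applies the minimax theorem. We make no efficiency claim for the resulting learner.

> **Algorithm 1** Nested posterior sampling
>
> **Parameters:** a prior on data sequences; $\gamma\in\{2^{-1},2^{-2},\dots\}$. Let $F$ denote the best predictor in hindsight.
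>
> **for** $t=1$ **to** $T$:
> 1. Compute the posterior probabilities $q_{t,i}$ of the events $i\in\mathrm s(F)$.
> 2. Draw one uniform $U_t\in(0,1]$ and buy $S_t=\{i:\max(q_{t,i},\gamma)\ge U_t\}$.
> 3. Make the posterior Bayes prediction, smoothed as in Lemma A.1(b).
> 4. Observe $y_t$ and update the posterior.

Ordinary posterior sampling would choose among exponentially many incomparable sets. The common threshold replaces them by a chain of at most $d+1$ sets. Apart from the floor $\gamma$, the expected price stays the same, and by (1) the Bayes risk does not increase. Along a chain, feature $i$ is seen with probability about $q_{t,i}$, and it matters to the competitor with the same probability. These two factors cancel in the analysis.

**Remark.** The bound for known $\mu$ also holds when $\mu$ is a Bayesian network and each $\mathrm s(f)$ is closed under taking parents. This allows arbitrarily correlated tests, provided each is bought together with its prerequisites.

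### 2.2 Binary Labels with Arbitrary Losses

For labels in $\{0,1\}$, let $H(u)=\min_a\{(1-u)\ell(a,0)+u\ell(a,1)\}$, with $0\cdot\infty=0$. This function is concave and continuous on $[0,1]$. Consider the condition

$$H\in C^2(0,1),\qquad H''<0,\qquad -1/H''\ \text{is concave}.\tag{2}$$

The next lemma is the Latała–Oleszkiewicz criterion, stated without a prior smoothness assumption.

**Lemma 2.1.** *A binary loss tensorizes if and only if $H$ is affine or (2) holds. Condition (2) implies mixability.*

**Theorem 2.2.** *Every binary loss falls into exactly one of the following cases.*

*(a) $H$ is affine. Then a constant prediction has $R_T\le0$.*

*(b) Condition (2) holds. Then Theorem 2.1 applies. Conversely, for each $n\le T$ there is an instance with $d=n+1$ and $N=2^n$ on which every learner has worst-case expected regret $\gtrsim\sqrt{nT}$.*

*(c) Neither holds. Then for all large $T$ there is an instance with $d\le2\ln T+1$ and $N\le T$ on which every learner has worst-case expected regret at least $T^{0.54}$.*

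*Both lower bounds use a known product distribution $\mu$, i.i.d. examples, and $C_1\lesssim1$.*

In case (c) the regret is $2^{\Omega(d)}\sqrt T$. This case contains the zero-one, hinge and exponential losses. It also contains the spherical score, for which $-1/H''=(u^2+(1-u)^2)^{3/2}$. That loss is bounded and mixable, so curvature alone does not suffice.

Even for the square loss, the learner must be free to leave $\mathcal F$, and independence cannot be weakened to a fixed amount of dependence.

**Proposition 2.1.** *For the square loss there are instances with known $\mu$, $d=O(\ln T)$, $N=O(T)$ and $C_1=O(1)$ that force regret $\Omega(T^{2/3}/\ln T)$ in each of these situations:*

*(a) $\mu$ is a product, but in each round the learner must choose some $f\in\mathcal F$, buy at least $\mathrm s(f)$, and predict with $f$;*

*(b) the learner is unrestricted, but $\mu$ is only within total variation $\sigma$ of a product, for any fixed $\sigma\in(0,1)$.*

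### 2.3 Efficient Prediction with Quadratic Losses

Zolghadr et al. close by asking whether regret and running time can both be polynomial. With independent features and i.i.d. data they can, whenever ordinary regression is tractable.

In this subsection the examples are i.i.d., $y_t\in[0,1]$, the loss is quadratic, and $c_i\le1$. The features are independent, with unknown marginals on arbitrary measurable spaces. Let $g(x)=\mathbb E[y\mid x]$. Suppose that a routine maps $n\le T$ complete examples to a $[0,1]$-valued function $\hat g$ with $\mathbb E\|\hat g-g\|_{L^2(\mu)}^2\le D/n$. The routine need not know anything about prices or subsets.

> **Algorithm 2** Nested regression
>
> **Parameters:** $n=\lceil\sqrt{d(d+D)T/(1+C_1)}\rceil$ and $\eta=T^{-1/2}$.
>
> **Initialization:** Buy all features for $2n$ rounds. Fit $\hat g$ on the first $n$ examples. From the others, $x^1,\dots,x^n$, define $\hat f_S(x)=\frac1n\sum_j\hat g(x_S,x^j_{[d]\setminus S})$. Set every $q_i=1$.
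>
> **for** each remaining round:
> 1. Renumber the features so that $q_1\ge\dots\ge q_d$.
> 2. Draw a uniform $U\in(0,1]$, buy $S=\{i:q_i\ge U\}$, predict $\hat f_S(x)$, and observe $y$.
> 3. For $i\in S$, compute $\Delta_i=(y-\hat f_{[i]}(x))^2-(y-\hat f_{[i-1]}(x))^2$.
> 4. For all $i$, set $G_i=\mathbb 1_{\{i\in S\}}(1+\Delta_i)/q_i-1+c_i$ and $q_i\leftarrow\min(1,q_ie^{-\eta G_i})$.

**Theorem 2.3.** *The expected total loss and payment of Algorithm 2 is at most*

$$T\inf_f\big\{\mathbb E(y-f(x))^2+c(\mathrm s(f))\big\}+O\Big(\sqrt{(1+C_1)\,d(d+D)\,T}\Big),$$

*where the infimum is over all measurable predictors. The algorithm calls the routine once and evaluates $\hat g$ at most $O(dT)$ times per round.*

## 3 Non-Free-Label Probing

Zolghadr et al. bound the regret for costly labels by a quantity of order $((C_1+c_{d+1})\ln N)^{1/3}T^{2/3}$, whereas their lower bound involves only the label price. With nested purchases, the feature prices drop out of the leading term.

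**Theorem 3.1.** *Let $\ell$ be mixable and tensorizing, and let $\mu$ be known. For every class there is a learner with*

$$\mathbb E[R_T]\lesssim(B^2c_{d+1}\ln N)^{1/3}T^{2/3}+\sqrt{B(B+C_1)\,T\ln N}.$$

For bounded $C_1$, both terms are optimal up to powers of $B$.

**Theorem 3.2.** *Let a binary loss satisfy (2), let the label price be $c_{d+1}\ge0$, and let $T\ge n\max(1,c_{d+1})$. There is an instance with a known product $\mu$, $d=n+1$, $N=2^n$ and $C_1\lesssim1$ on which every learner has worst-case regret*

$$\mathbb E[R_T]\gtrsim(c_{d+1}n)^{1/3}T^{2/3}+\sqrt{nT}.$$

*This holds even if all features are revealed for free after each prediction.*

## 4 Conclusions

With independent features, the loss decides whether probing is statistically harder than learning with full feedback. Under the square and logarithmic losses it is essentially no harder, for every class. For binary labels, tensorization is the exact dividing line. We do not know the optimal exponent for each loss in Theorem 2.2(c). It is also open whether Theorem 2.1 has an oracle-efficient version for adversarial labels.

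# Appendix

Fix a prediction $a_0$ and a constant $b\ge1$ such that $\ell(a_0,y)\le b$ for all $y$. Buying nothing and predicting $a_0$ gives $R_T\le bT$. We call this the trivial bound.

## A.1 Free-Label Probing: Tensorizing Losses

### A.1.1 Preliminaries

Rescale losses and prices so that $\lambda=1$. Redefine $B$ as $\max(1,\sup\ell)$ if the loss is bounded, and as $b+\ln T$ otherwise. These changes affect only constants.

Write $PZ$ for the expectation of $Z$ under $P$, and let $h^2(Q,P)=\sum(\sqrt Q-\sqrt P)^2$. This squared Hellinger distance is at most $\mathrm{KL}(Q\|P)$, does not increase under marginalization, and is subadditive over products. Since $Q-P=2\sqrt P(\sqrt Q-\sqrt P)+(\sqrt Q-\sqrt P)^2$, every $Z\le B$ satisfies

$$(Q-P)Z\le2\sqrt{PZ^2}\;h(Q,P)+B\,h^2(Q,P).\tag{3}$$

Let $P$ be a law of $(X,Y)$. We use the following notation:

- $\ell_f=\ell(f(X),Y)$;
- $\ell_S$ is the loss of the $P$-Bayes predictor based on $X_S$, so that $r(S)=P\ell_S$;
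- $L_S=\min(\ell_S,B)$;
- $h_S(Q,P)$ is the Hellinger distance between the two laws of $(X_S,Y)$.

**Lemma A.1.** *Let $f$ depend only on $X_S$.*

*(a) $Pe^{\ell_S-\ell_f}\le1$.*

*(b) Every prediction $a$ has a smoothed version $\bar a$ with $\ell(\bar a,y)\le\min(\ell(a,y),B)+2/T$ for all $y$. Also, $r(S)\le PL_S+1/T$.*

*(c) If $S\subseteq S'$, then $P(L_S-L_{S'})^2\le(B+2)(r(S)-r(S'))$.*

*(d) If $Q\ll P$, then $Q(L_S-\ell_f)\le(B+4)\,h_S^2(Q,P)$.*

*Proof.* (a) Mixability and Bayes optimality give $P\ln(1-\theta+\theta e^{\ell_S-\ell_f})\le0$. Differentiate at $\theta=0$.

(b) Only the unbounded case needs proof. Obtain $\bar a$ by mixing $a$ with $a_0$, giving weight $1/T$ to $a_0$. For the second claim, (a) with $f=a_0$ yields $P(\ell_S-B)_+\le Pe^{\ell_S-B}\le e^{b-B}=1/T$.

(c) We have $e^{-z}-1+z\ge z^2/2$ for $z\le0$, and $e^{-z}-1+z\ge z^2/(2+z)$ for $z\ge0$. Hence $\min(|z|,B)^2\le(B+2)(e^{-z}-1+z)$ for all $z$. Take $z=\ell_S-\ell_{S'}$. Then $|L_S-L_{S'}|\le\min(|z|,B)$, and $Pe^{-z}\le1$ by (a).

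(d) Put $Z=L_S-\ell_f$. Let $W=Z$ where $Z\ge0$, and $W=2(e^{Z/2}-1)$ elsewhere. Then $Z\le W\le B$ and $e^Z-1\ge W+W^2/4$, so (a) gives $PW\le-PW^2/4$. By (3),

$$QZ\le QW\le-PW^2/4+2\sqrt{PW^2}\,h_S+Bh_S^2\le(B+4)h_S^2.\qquad\square$$

### A.1.2 A Single Round

Consider any joint law of $(F,X,Y)$ with $F\in\mathcal F$, and put $S^*=\mathrm s(F)$. Let $P$ be the law of $(X,Y)$, and let $P^F$ and $P^{S^*}$ be its conditional laws given $F$ and given $S^*$. Let $\sigma$ be the total variation distance between the law of $X$ and the product of its marginals. With $q_i=\Pr(i\in S^*)$, define

$$A_u=\{i:q_i\ge u\},\qquad A_u^\gamma=\{i:\max(q_i,\gamma)\ge u\},\qquad \mathcal I=\int_0^1I(S^*;X_{A_u^\gamma},Y)\,du.$$

**Lemma A.2.** *For uniform $U$ and $\gamma=2^{-k}$ with $k\ge1$,*

$$\mathbb E\big[r(A_U)+c(A_U)\big]-\mathbb E\big[\ell_F+c(S^*)\big]\lesssim B\Big(\gamma+\frac{\mathcal I}\gamma+\mathbb E\,h^2_{S^*}(P^F,P)+B\sigma+\frac1T\Big).$$

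*Proof.* **Step 1: nesting does not hurt.** Replace the law of $X$ by the product of its marginals, keep the conditional law of $Y$, and call the resulting Bayes risk $\tilde r$. Using the smoothed Bayes predictor of either law under the other shows that

$$|r(S)-\tilde r(S)|\le\tau:=B\sigma+2/T\qquad\text{for all }S.$$

Number the features so that $q_1\ge\dots\ge q_d$. Put $m_i=\tilde r([i-1])-\tilde r([i])$. Then $m_i\ge0$ and $\sum_im_i\le b$. For every set $S$,

$$\tilde r(S\cap[i-1])-\tilde r(S\cap[i])\le m_i\mathbb 1_{\{i\in S\}}.\tag{4}$$

For $i\in S$ this is (1), applied conditionally on $X_{S\cap[i-1]}$ with $V=X_i$ and $W=X_{[i-1]\setminus S}$. For $i\notin S$ both sides vanish.

Each $A_u$ is a prefix of $[d]$. Summing (4) therefore gives

$$\mathbb E\,\tilde r(A_U)=\tilde r(\emptyset)-\sum_iq_im_i\le\mathbb E\,\tilde r(S^*).$$

Also $\mathbb E\,c(A_U)=\mathbb E\,c(S^*)$. By Lemma A.1(b), the left side of the lemma is at most

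$$2\tau+\frac1T+\mathbb E\big[(P-P^{S^*})L_{S^*}\big]+\mathbb E\big[P^F(L_{S^*}-\ell_F)\big].\tag{5}$$

Inside the brackets, $S^*$ and $F$ are held fixed. Lemma A.1(d) bounds the last term by $(B+4)\,\mathbb E\,h^2_{S^*}(P^F,P)$. It remains to bound the third term.

**Step 2: a decomposition along the chain.** Let $D_0=\emptyset$, and let $D_j=A^\gamma_{2^{-j}}$ for $1\le j\le k$. These are increasing prefixes, $D_k=[d]$, and $q_i\le2^{1-j}$ whenever $i\notin D_{j-1}$. Set

$$Z_j=L_{S^*\cap D_{j-1}}-L_{S^*\cap D_j},\qquad h_j=h_{D_j}(P^{S^*},P).$$

For fixed $S^*$, the variable $Z_j$ depends only on $(X_{D_j},Y)$. We have $L_{S^*}=L_\emptyset-\sum_jZ_j$ and $\mathbb E[(P-P^{S^*})L_\emptyset]=0$. So (3) and the AM–GM inequality give

$$\mathbb E\big[(P-P^{S^*})L_{S^*}\big]\le\sum_j\mathbb E\Big[2\sqrt{PZ_j^2}\,h_j+Bh_j^2\Big]\le\gamma\sum_j2^j\,\mathbb E[PZ_j^2]+\frac{B+1}\gamma\sum_j2^{-j}\,\mathbb E\,h_j^2,\tag{6}$$

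where we also used $2^{-j}\ge\gamma$.

**Step 3: the two sums.** By Lemma A.1(c) and (4),

$$\mathbb E[PZ_j^2]\le(B+2)\Big(2\tau+\sum_{i\in D_j\setminus D_{j-1}}q_im_i\Big).$$

In this sum $2^jq_i\le2$. Hence $\sum_j2^j\,\mathbb E[PZ_j^2]\le(B+2)(4\tau/\gamma+2b)$.

Next, $\mathbb E\,h_j^2\le I(S^*;X_{D_j},Y)$, and $A_u^\gamma\supseteq D_j$ for $u\in(2^{-j-1},2^{-j}]$. Hence $\sum_j2^{-j}\,\mathbb E\,h_j^2\le2\mathcal I$. Substitute both bounds into (6), and then into (5). $\square$

Independence was used only in (4), and only for sets of the form $\mathrm s(f)$. In the Bayesian network of the Remark, a parent's $q_i$ is at least its child's, so the numbering can be chosen topological. For $i\in S$, the set $S\cap[i-1]$ then contains the parents of $i$, which gives the required conditional independence. The proof goes through with $\tilde r=r$ and $\tau=0$.

### A.1.3 Upper Bound on the Regret

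When $\mu$ is unknown, the posterior law of $x_t$ is a mixture of products. Its distance from a product is of second order.

**Lemma A.3.** *Let $\mu=\bigotimes_i\mu_i$ be random, and let $\bar\mu_i=\mathbb E\mu_i$. Then*

$$\mathrm{TV}\Big(\mathbb E\mu,\bigotimes_i\bar\mu_i\Big)\le3\sum_i\mathbb E\,h^2(\mu_i,\bar\mu_i).$$

*Proof.* Fix $\mu$, and take norms under $\bigotimes_i\bar\mu_i$. Put

$$h_i=h(\mu_i,\bar\mu_i),\qquad\varepsilon=\sum_ih_i^2,\qquad e_i=\sqrt{\mu_i/\bar\mu_i}-1,\qquad\Pi_j=\prod_{i\le j}(1+e_i).$$

The $e_i$ are independent, with mean $-h_i^2/2$ and second moment $h_i^2$. Also $\|\Pi_j-1\|_2^2\le\min(\varepsilon,2)$. Consider

$$\Pi_d-1-\sum_ie_i=\sum_ie_i(\Pi_{i-1}-1).$$

The centered parts of the $e_i$ contribute a martingale of $L^2$ norm at most $\varepsilon$. Their means contribute at most $\varepsilon/\sqrt2$. So the whole sum has norm at most $2\varepsilon$. Using $z^2-1=2(z-1)+(z-1)^2$, we obtain

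$$\Big\|\Pi_d^2-1-\sum_i(\mu_i/\bar\mu_i-1)\Big\|_1\le4\varepsilon+\varepsilon+\varepsilon.$$

Now average over $\mu$. The function $\Pi_d^2$ is the density of $\mu$, and the sum over $i$ averages to zero. $\square$

*Proof of Theorem 2.1.* **Reduction to a prior.** There are finitely many data sequences. Restrict attention to learners whose losses never exceed $B+1$. Identify each learner with its vector of expected regrets on these sequences. The vectors form a bounded convex set. The admissible laws of the data form a compact set, whether $\mu$ is fixed or ranges over all products.

By the finite-dimensional minimax theorem, it suffices to bound the expected regret under each finite mixture of admissible laws, for a learner that knows the mixture. We use Algorithm 1. We may assume $C_1\le T$, since otherwise the trivial bound suffices.

Apply Lemma A.2 conditionally on the history before round $t$, and mark its quantities with the index $t$. Buying $A_U^\gamma$ instead of $A_U$ adds at most $\gamma C_1$ to the expected price and does not increase the Bayes risk. Smoothing costs $2/T$ per round. Thus

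$$\mathbb E[R_T]\lesssim(B+C_1)\gamma T+\frac B\gamma\sum_t\mathbb E\,\mathcal I_t+B\mathcal H+B^2\sum_t\mathbb E\,\sigma_t+B,\tag{7}$$

where $\mathcal H=\sum_t\mathbb E\,h^2_{S^*}(P_t^F,P_t)$. By the chain rule, $\sum_t\mathbb E\,\mathcal I_t$ is at most the entropy of $S^*$, and so at most $\min(\ln N,d)$. If $\mu$ is known, then $x_t$ has conditional law $\mu$, so $\sigma_t=0$.

**The first bound.** The $t$-th term of $\mathcal H$ is at most the conditional mutual information between $F$ and $(x_t,y_t)$. This pair is seen in full with probability at least $\gamma$, so the chain rule gives $\mathcal H\le\gamma^{-1}\ln N$. Take $\gamma$ within a factor two of $\sqrt{B\ln N/((B+C_1)T)}$. If that number exceeds $1/2$, use the trivial bound.

**The second bound.** Let $p_t$ be the posterior of $F$ before round $t$. Let $w_t$ be the squared Hellinger distance between two laws of the observation $(U_t,x_{t,S_t},y_t)$: one given the history and $F$, the other given the history alone. Put $W=\sum_tw_t$. By Bayes' rule,

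$$\mathbb E\Big[\sqrt{p_t(f)/p_{t+1}(f)}\ \Big|\ F=f,\ \text{history}\Big]=1-w_t/2\le e^{-w_t/2}.$$

Iterating and using $p_{T+1}(f)\le1$ gives $\mathbb E[e^{W/2}\mid F=f]\le p_1(f)^{-1/2}$. Hence $\mathbb E\,e^{W/2}\le\sqrt N$.

The purchase contains $S^*$ with probability $\pi_t=\min_{i\in S^*}\max(q_{t,i},\gamma)$, where an empty minimum is 1. So $w_t\ge\pi_t\,h^2_{S^*}(P_t^F,P_t)$. With $\rho=\max_t1/\pi_t\le1/\gamma$, this gives $\mathcal H\le\mathbb E[\rho W]$.

Stopping at the first $t$ with $q_{t,i}<1/z$ shows that

$$\Pr\big(i\in S^*\text{ and }q_{t,i}<1/z\text{ for some }t\big)\le1/z.$$

Therefore $\Pr(\rho>z)\le d/z$, and $\mathbb E\rho\le1+d\ln(1/\gamma)$. With $w=\ln(N/\gamma^2)$,

$$\mathcal H\le w\,\mathbb E\rho+\frac2\gamma\,\mathbb E\,e^{(W-w)/2}\le w\big(1+d\ln(1/\gamma)\big)+2.$$

Take $\gamma$ within a factor two of $\sqrt{Bd/((B+C_1)T)}$, or use the trivial bound if that number exceeds $1/2$. Since $C_1\le T$, we have $\ln(1/\gamma)\lesssim\ln T$, and (7) gives the claim.

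**Unknown $\mu$.** Begin with $n$ rounds in which the learner buys everything and predicts $a_0$. Let $\nu_i(v)=(n_v+1)/(n+|\mathcal X_i|)$, where $n_v$ counts the occurrences of value $v$ of feature $i$ in these rounds. From $\mathbb E[1/(n_v+1)]\le1/((n+1)\mu_i(v))$ and $\mathrm{KL}\le\chi^2$ we get $\mathbb E\,\mathrm{KL}(\mu_i\|\nu_i)\le|\mathcal X_i|/n$.

The posterior mean of $\mu_i$ minimizes the posterior expectation of $\mathrm{KL}(\mu_i\|\cdot)$, so it obeys the same bound in every later round. Lemma A.3 now gives $\mathbb E\sigma_t\le3K/n$ for $t>n$. The information bounds above are unchanged. The additional regret is thus $\lesssim n(1+C_1)+B^2KT/n$. Choose $n=\lceil B\sqrt{KT/(1+C_1)}\rceil$. $\square$

## A.2 Free-Label Probing: Binary Labels

### A.2.1 The Criterion

*Proof of Lemma 2.1.* Put $\Phi=-H$. For a probability vector $p$, let $J_p(u)=\sum_kp_k\Phi(u_k)-\Phi(\bar u)$, where $\bar u=\sum_kp_ku_k$. If $V$ has law $p$ and $u_k(W)=\Pr(Y=1\mid V=k,W)$, then (1) reads $J_p(\mathbb Eu(W))\le\mathbb EJ_p(u(W))$. So $\ell$ tensorizes exactly when every $J_p$ is convex. By continuity, it is enough to test this on the open cube.

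For $\Phi\in C^2$, the Hessian form of $J_p$ is

$$\sum_kp_k\Phi''(u_k)z_k^2-\Phi''(\bar u)\Big(\sum_kp_kz_k\Big)^2.$$

Suppose $\Phi''>0$. By Cauchy–Schwarz, which is tight at $z_k=1/\Phi''(u_k)$, the form is nonnegative exactly when $\sum_kp_k/\Phi''(u_k)\le1/\Phi''(\bar u)$. Thus (2) implies tensorization. The affine case is immediate.

Conversely, let $\ell$ tensorize and let $\Phi$ be non-affine. Mollification preserves the convexity of all $J_p$, so the Hessian forms of the mollified function $\Phi_\epsilon$ are nonnegative on $(\epsilon,1-\epsilon)$. If $\Phi_\epsilon''(u_1)=0$ at some point, then $z=(1,0)$ forces $\Phi_\epsilon''\equiv0$, which is impossible for small $\epsilon$. Hence $w_\epsilon=1/\Phi_\epsilon''$ is positive and concave.

On any compact subinterval of $(0,1)$, the values of $w_\epsilon$ are within a constant factor of each other, uniformly for small $\epsilon$. Moreover, $\Phi_\epsilon''$ converges as a distribution to the nonzero, locally finite measure $\Phi''$. So the $w_\epsilon$ are locally uniformly bounded above and away from zero. A subsequence converges locally uniformly to a positive concave $w$, and $\Phi''=1/w$. This is (2).

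Finally, assume (2). A positive concave $w$ satisfies $w(u)\ge\lambda u(1-u)$ for some $\lambda>0$. Rescale the loss so that $\lambda=1$. Let $a_u$ be a Bayes prediction at $u\in(0,1)$. Its expected loss under label probability $v$ is the tangent to $H$ at $u$. Since $-H''(u)\le1/(u(1-u))$, Taylor's formula gives $\mathbb E_v[\ell(a_u,Y)-\ell(a,Y)]\le\mathrm{KL}(v\|u)$ for all $v$ and $a$. The variational formula for KL then gives $\mathbb E_ue^{\ell(a_u,Y)-\ell(a,Y)}\le1$.

Let $e^{-m(y)}$ be the mixture in the definition of mixability, and put $\delta_y(u)=\ell(a_u,y)-m(y)$. By linearity, $(1-u)e^{\delta_0(u)}+ue^{\delta_1(u)}\le1$. So the open sets $\{\delta_0>0\}$ and $\{\delta_1>0\}$ are disjoint. If some $u$ lies in neither, take $a''=a_u$. Otherwise one of them, say the first, is all of $(0,1)$. Then $\delta_1\le0$ and $\delta_0(u)\le-\ln(1-u)$, and we take $a''$ to be a limit point of $a_u$ as $u\to0$. $\square$

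### A.2.2 Lower Bounds

Consider i.i.d. environments $P_0$ and $P_s$ for $s\in\{1,2\}^n$, where $n\ge2$. Each has a designated competitor in $\mathcal F$. Assign to every decision of the learner a type, which is either a string $s$ or "wasteful". The *excess* of a decision is its expected loss and price minus those of the competitor.

**Lemma A.4.** *Suppose that excesses are always nonnegative, and that the following hold.*

1. *Under $P_0$, wasteful decisions have excess at least $\beta$.*
2. *Under $P_s$, decisions of any type other than $s$ have excess at least $\Delta$.*
3. *The divergence $\mathrm{KL}(P_0\|P_s)$ of one observation, averaged over $s$, is at most $1/(16T)$ for non-wasteful decisions and at most $\beta/(16\Delta T)$ for wasteful ones.*

*Then every learner has $\mathbb E[R_T]\ge\Delta T/2$ in some environment.*

*Proof.* If the expected number of wasteful rounds under $P_0$ is at least $\Delta T/\beta$, we are done. Otherwise the chain rule bounds the average divergence of the whole transcript by $1/8$. By Pinsker's inequality, the average total variation distance is at most $1/4$. The expected number of type-$s$ rounds under $P_s$, averaged over $s$, is therefore at most $2^{-n}T+T/4\le T/2$. $\square$

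**Forcing one feature from each pair.** Suppose that a triple $(V_1,V_2,Y)$ has

$$\kappa:=r(\emptyset)+r(V_1,V_2)-r(V_1)-r(V_2)>0.$$

Give $V_j$ the price $\pi_j=r(\emptyset)-r(V_j)-\kappa/2$, which lies in $[\kappa/2,b]$. Buying exactly one of the two variables gives risk plus price $r(\emptyset)-\kappa/2$. Buying neither or both gives $r(\emptyset)$.

We build an instance with $2n$ paid features $(V_{k,j},\xi_{k,j})$, where $k\in[n]$, $j\in\{1,2\}$, and the $\xi_{k,j}$ are signs. There is also one free feature, which we may assume is always taken. It contains a selector $J$ that equals $0$ with probability $p=\kappa/(8nb)\le1/8$ and is otherwise uniform on $[n]$. Feature $(k,j)$ costs $(1-p)\pi_j/n$, so $C_1\le2b$. The label is generated as follows.

- If $J=k\ge1$, then $(V_{k,1},V_{k,2},y)$ is a copy of the triple, independent of the other variables.
- If $J=0$, the label and the signs are independent of the $V$'s. The environments differ only in these rounds.

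A purchase that takes exactly feature $(k,s_k)$ from each pair has type $s$. Any other purchase is wasteful. Compared with any type $s$, a wasteful purchase loses at least $(1-p)\kappa/(2n)$ through prices and rounds with $J\ge1$, and gains at most $pb$ in rounds with $J=0$. In every environment it is therefore worse by at least

$$\beta=\kappa/(4n).$$

The non-wasteful types differ only through rounds with $J=0$.

Let $\mathcal F$ contain, for each $s$, the $P_s$-Bayes predictor on the features of type $s$. Add the $P_0$-Bayes predictor for one fixed type. Then $d=2n+1$ and $N\le2^n+1$.

*Proof of Theorem 2.2.* In case (a), a Bayes prediction at $u=1/2$ is optimal for both labels. Case (b) follows from Lemma 2.1, Theorem 2.1, and Theorem 3.2 with $c_{d+1}=0$.

In case (c), Lemma 2.1 provides a triple with $\kappa>0$, independent $V_1$ and $V_2$, and conditional label probabilities in $(0,1)$. Use the construction above with $n=\lfloor\ln T\rfloor$, all features independent, and uniform signs. We must specify the rounds with $J=0$.

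**Smoothing the Bayes risk.** Concave quadratics tensorize, so $H$ is not a polynomial of degree at most two. Its third distributional derivative is therefore nonzero. Every test function is a linear combination of smooth probability densities. So some smooth density $\chi$, supported in an interval $[3\delta,1-3\delta]$ with $\delta>0$, makes

$$\tilde H(z)=\int H(v+z)\chi(v)\,dv$$

satisfy $\tilde H'''(0)\ne0$. The function $\tilde H$ is smooth for $|z|\le2\delta$.

**The environments.** Add to the free feature two independent variables: $v\sim\chi$, and $\varphi$ uniform on $[0,2\pi]$. We discretize them below. Choose acute angles $2\theta$ and $\omega$ with $\cos2\theta=4/5$ and $\cos\omega=3/5$. Then $\cos^2\theta=0.9$ and $\cos(\omega-2\theta)=0.96$. Under $P_s$, when $J=0$, the label has mean

$$v+\delta\cos\Big(\varphi+\theta\sum_{k,j}\xi_{k,j}\Big)+\varepsilon\cos\Big(2\varphi+\omega\sum_k\xi_{k,s_k}\Big).$$

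Here $|\varepsilon|=\varepsilon_0(0.68^nT)^{-1/2}$ for a small constant $\varepsilon_0\le\delta$. Since $T\ge e^n$, we have $|\varepsilon|\le\varepsilon_0\,0.74^n$. Under $P_0$ the last term is omitted, and all non-wasteful types are tied by symmetry.

**The gap.** Let $s'$ be at Hamming distance $m$ from $s$. Given a purchase of type $s'$, the label has mean

$$v+\delta\rho\cos(\varphi+\Theta)+\varepsilon\,(3/5)^m\cos(2\varphi+\Omega),\tag{8}$$

where

$$\rho=0.9^{n/2},\qquad\Theta=\theta\sum_k\xi_{k,s'_k},\qquad\Omega=\omega\sum_{k:\,s_k=s'_k}\xi_{k,s'_k}.$$

Average $H$ of (8) over $v$ and expand in $\varepsilon$. The Bayes risk given $J=0$ is

$$\text{const}+\varepsilon(3/5)^m\,\mathbb E\big[\tilde H'(\delta\rho\cos(\varphi+\Theta))\cos(2\varphi+\Omega)\big]+O(\varepsilon^2),$$

where the constant does not depend on $s'$. Averaging the bracket over $\varphi$ gives $\zeta\cos(\Omega-2\Theta)$, with

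$$\zeta=\frac1{2\pi}\int_0^{2\pi}\tilde H'(\delta\rho\cos\varphi)\cos2\varphi\,d\varphi=\frac{\tilde H'''(0)\,\delta^2\rho^2}8+O(\rho^3).$$

Furthermore, $\mathbb E\cos(\Omega-2\Theta)=0.96^{n-m}(4/5)^m$. Since $(3/5)(4/5)=0.96/2$, the Bayes risk equals

$$\text{const}+\varepsilon\zeta\,0.96^n\,2^{-m}+O(\varepsilon^2).$$

Choose the sign of $\varepsilon$ so that $\varepsilon\zeta<0$. We have $|\zeta|\,0.96^n\asymp0.864^n$ and $|\varepsilon|=o(0.864^n)$, so the remainder is negligible.

Now round $v$ and $\varphi$ to grids of mesh $T^{-2}$, and generate labels from the rounded values. Formula (8) still holds. Since $H$ is locally Lipschitz on $(0,1)$, each Bayes risk changes by $O(T^{-2})$, which is also negligible. For large $T$, type $s$ thus beats every other type by at least

$$\Delta=\tfrac14\,p\,|\varepsilon\zeta|\,0.96^n\asymp|\varepsilon|\,0.864^n/n.$$

This includes wasteful purchases, because $\Delta\le\beta$.

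**The information.** The features have the same law in all environments. When $J=0$, the label means are bounded away from $0$ and $1$. By (8), an observation of type $s'$ has divergence $O(\varepsilon^2(9/25)^m)$. Its average over $s$ is $O(\varepsilon^2\,0.68^n)$, which is at most $1/(16T)$ if $\varepsilon_0$ is small. A wasteful observation has divergence $O(\varepsilon^2)$, and

$$\varepsilon^2\Delta T/\beta=O\big((0.74\cdot0.864/0.68)^n\big)\to0.$$

Lemma A.4 applies and gives

$$\mathbb E[R_T]\ge\frac{\Delta T}2\gtrsim\frac{\sqrt T}n\Big(\frac{0.864}{\sqrt{0.68}}\Big)^n\gtrsim\frac{T^{0.546}}{\ln T}.\qquad\square$$

*Proof of Proposition 2.1.* Take $n=\lceil\log_2T\rceil$ and binary labels. Write $\xi^s=\prod_k\xi_{k,s_k}$.

(a) Use $2n$ independent uniform signs, each with price $1/n$, and let $\mathcal F=\{(1+\xi^s)/2\}_s$. The label has mean $1/2$ under $P_0$ and mean $1/2+\varepsilon\xi^s$ under $P_s$. A decision has type $s$ if it uses the $s$-th predictor and buys nothing extra. Otherwise it is wasteful.

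For $\varepsilon\le1/n$ we may take $\beta=1/n$ and $\Delta=\varepsilon$. The two average divergences are $O(\varepsilon^22^{-n})$ and $O(\varepsilon^2)$. Lemma A.4 applies when $\varepsilon$ is a small multiple of $(nT)^{-1/3}$.

(b) Let $V_1,V_2$ be uniform signs that are copies of each other with probability $\sigma$ and independent otherwise. Let $Y$ have mean $1/2+(V_1+V_2)/8$. Then $\kappa=\sigma(1+\sigma)/32$. Use the pair construction, making $V_{k,1}$ and $V_{k,2}$ dependent only when $J=k$.

When $J=0$, with probability $\sigma$ draw the $\xi_{k,1}$ uniformly, set $\xi_{k,2}=\xi_{k,1}$ for all $k$, and give the label mean $1/2+\frac14\prod_k\xi_{k,1}$. Otherwise draw independent uniform signs, and give the label mean $1/2+\varepsilon\xi^s$ under $P_s$ and $1/2$ under $P_0$. When $J\ge1$, the signs $\xi$ are independent and uniform. The feature law is a mixture that puts weight $1-\sigma$ on a product.

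When $J=0$, the signs bought by type $s'$ are uniform in both cases. Given these signs, the label has mean

$$\tfrac12+\big(\sigma/4+(1-\sigma)\varepsilon\mathbb 1_{\{s'=s\}}\big)\xi^{s'}.$$

So we may take $\Delta=p\sigma(1-\sigma)\varepsilon/2$. The divergences are as in (a). Lemma A.4 applies when $\varepsilon$ is a small multiple of $T^{-1/3}$. $\square$

## A.3 Free-Label Probing: Quadratic Losses

*Proof of Theorem 2.3.* Let $g_S$ and $\hat g_S$ be the conditional expectations of $g$ and $\hat g$ given $x_S$. The risk of $\hat f_S$ is $r(S)+e(S)$, where

$$e(S)=\|\hat f_S-g_S\|^2\le2\|\hat g-g\|^2+2\|\hat f_S-\hat g_S\|^2.$$

Because the features are independent, $\hat f_S(x)$ is, given $\hat g$, an average of $n$ independent $[0,1]$-valued variables with mean $\hat g_S(x)$. Integrating Hoeffding's inequality gives $\mathbb E\exp(n(\hat f_S(x)-\hat g_S(x))^2)\le3$. Apply Jensen's inequality in $x$ and sum over the $2^d$ sets. This gives $\mathbb E\max_S\|\hat f_S-\hat g_S\|^2\le\ln(3\cdot2^d)/n$. Hence $\bar e=\max_Se(S)$ satisfies $\mathbb E\bar e\le2(D+d+2)/n$.

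Condition on the history before a round of the main loop, and put $m_i=r([i-1])-r([i])$. Then

$$\mathbb EG_i=c_i-m_i+e([i])-e([i-1]).$$

The purchased set is a prefix, so the learner's expected loss and price equal $r(\emptyset)+e(\emptyset)+\sum_iq_i\,\mathbb EG_i$. Let $S^*$ minimize $r(S)+c(S)$. Inequality (4) holds for the square loss on any space, by orthogonality. It gives

$$r(S^*)+c(S^*)\ge r(\emptyset)+\sum_{i\in S^*}(c_i-m_i)\ge r(\emptyset)+\sum_{i\in S^*}\mathbb EG_i-d\bar e.$$

With $s_i=\mathbb 1_{\{i\in S^*\}}$, the excess in this round is therefore at most $\sum_i(q_i-s_i)\mathbb EG_i+(d+1)\bar e$.

Follow a fixed feature $i$ across rounds, using the potential $q_i-s_i\ln q_i$. It starts at 1, stays nonnegative, and does not increase when $q_i$ is clipped to 1. Since $\eta G_i\ge-1$, we have $e^{-\eta G_i}\le1-\eta G_i+\eta^2G_i^2$. One update therefore changes the potential by at most $-\eta(q_i-s_i)G_i+\eta^2q_iG_i^2$. As $q_i\,\mathbb EG_i^2\le10$,

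$$\mathbb E\sum_t(q_{t,i}-s_i)G_{t,i}\le1/\eta+10\eta T=11\sqrt T.$$

The total excess is at most

$$2n(1+C_1)+11d\sqrt T+2(d+1)(D+d+2)T/n.$$

The choice of $n$ gives the stated bound. Each round of the main loop evaluates $\hat g$ at most $(d+1)n$ times, and the loop runs only if $2n<T$. $\square$

## A.4 Non-Free-Label Probing

### A.4.1 Upper Bound

*Proof of Theorem 3.1.* Use the minimax reduction of Section A.1.3. In each round, with probability $\alpha$, follow Algorithm 1 and buy the label. Otherwise buy only $A_U$, make the smoothed Bayes prediction, and skip the label.

Lemma A.2 applies to both kinds of round. The chain rule now gives $\sum_t\mathbb E\,\mathcal I_t\le\alpha^{-1}\ln N$ and $\mathcal H\le(\alpha\gamma)^{-1}\ln N$. With $L=B\ln N/T$, we obtain

$$\mathbb E[R_T]/T\lesssim B\gamma+\alpha\gamma C_1+\alpha c_{d+1}+L/(\alpha\gamma).$$

Put $\rho=\sqrt{(B+C_1)L}+(Bc_{d+1}L)^{1/3}$. If $\rho>1/2$, use the trivial bound. Otherwise choose a power of two $\gamma\in[\rho/(2B),\rho/B]$, and let $\alpha=\min(1,\rho/c_{d+1},B/C_1)$. Each of the first three terms is at most $\rho$. Also,

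$$\alpha\gamma\ge\tfrac12\min\big(\rho/B,\ \rho^2/(Bc_{d+1}),\ \rho/C_1\big)\ge L/(2\rho),$$

so the last term is at most $2\rho$. $\square$

### A.4.2 Lower Bound

*Proof of Theorem 3.2.* Take a free feature $J$, uniform on $[n]$, and independent uniform signs $\xi_1,\dots,\xi_n$. For $s\in\{\pm1\}^n$ and $0<\varepsilon\le1/8$, let the label have mean $1/2+(1/4+\varepsilon s_J)\xi_J$. Define

$$\Gamma(z)=H(\tfrac12)-\tfrac12\big(H(\tfrac12+z)+H(\tfrac12-z)\big).$$

By (2), $\Gamma'\ge\kappa_0$ on $[1/8,3/8]$ for some $\kappa_0>0$. Give each sign the price $\Gamma(1/4)/n$. Buying $\xi_k$ lowers the Bayes risk by $\Gamma(1/4+\varepsilon s_k)/n$. The best purchase is therefore $\{k:s_k=1\}$, and each wrong inclusion or exclusion costs at least $\kappa_0\varepsilon/n$. Let $\mathcal F$ consist of the $2^n$ corresponding Bayes predictors.

Draw $s$ uniformly, and let $\bar M$ be the expected number of labels bought. Flipping $s_k$ affects only the labels bought in rounds with $J=k$. The divergence between the two transcripts, averaged over $s$ and $k$, is thus at most $C\varepsilon^2\bar M/n$ for an absolute constant $C$. This remains true when all features are revealed after each prediction. Pinsker's inequality, applied to each coordinate in each round, gives

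$$\mathbb E[R_T]\ge c_{d+1}\bar M+\frac{\kappa_0\varepsilon T}2\Big(1-\sqrt{C\varepsilon^2\bar M/n}\Big)_+.$$

Given $M_0\ge n$, let $\varepsilon$ be a small multiple of $\sqrt{n/M_0}$. If $\bar M\le M_0$, the regret is $\gtrsim T\sqrt{n/M_0}$. Otherwise it is at least $c_{d+1}M_0$.

The choice $M_0=T$ gives $\sqrt{nT}$, because $\bar M\le T$. For $c_{d+1}>0$, the choice $M_0=n^{1/3}(T/c_{d+1})^{2/3}$ gives $(c_{d+1}n)^{1/3}T^{2/3}$. The larger of these two bounds is at least half their sum. $\square$
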